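\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\def\En{\mathbb E_n}
\def\cM{\mathcal M}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\bS{\mathbf S}
\def\bX{\mathbf X}
\def\ind{\mathbb I}

\begin{document}
\title{The exact price of informative cluster size in high-dimensional linear marginal models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Weighting a cluster by the inverse of its size $M$ is the standard protection against informative cluster size. We study the linear marginal model with $n$ clusters of bounded size and $p$ covariates, where $p$ is proportional to $n$. The covariates have concentrated quadratic forms and are nearly uncorrelated between members of a cluster. In this regime inverse-size weighting is in general inconsistent. The weights $1/(M-p/n)$, which are negative when $M<p/n$, restore root-$n$ consistency if $p/n$ stays below the harmonic mean $H$ of $M$ and away from the values of $M$. We then determine the local asymptotic minimax risk for a coefficient, over all estimators, near a model with noninformative size. For standardized covariates and errors of variance $\sigma^2$ it is $\sigma^2/(nH-p)$, and these weights attain it. If the limit of $p/n$ is at least $H$, no estimator is uniformly root-$n$ consistent, although the marginal model is correct. Suppose further that, given the size, the members' covariates are centered, independent and identically distributed, and affect only their own responses. Then within-cluster correlation can be exploited. We find the exact risk in this case too, and a closed-form correction of the generalized estimating equation estimator that attains it under the correct working covariance and remains root-$n$ consistent under any other.

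\section{Introduction}

The generalized estimating equation (GEE) method of \citet{LZ} is valued for two properties. It is consistent under any working correlation, and it is optimal under the right one. Both can be lost when the response is associated with the number of observations in its cluster, a situation called informative cluster size (ICS). The classical remedies are to resample one member of each cluster \citep{HSW} or to weight clusters by inverse size \citep{WDS,BRS}. Neither uses the within-cluster correlation.

\citet{MWJ} looked for a weight matrix that preserves the advantages of GEE under ICS in high dimensions. They normalize the diagonal of the inverse working correlation and give its other entries random signs. Adding a penalty as in \citet{WZQ}, they obtain an oracle property for models with $o(n^{1/3})$ active covariates. In their simulations the best version of the method is working independence, which is inverse-size weighting again. This leaves three questions. Does weighting still remove the bias when the fitted model is large? How should the correlation be used? How much precision must any method give up to be robust to ICS?

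Earlier work bears on parts of these questions. In fixed dimension, \citet{CL} proposed estimators that use the correlation, and \citet{PSC} showed that their modified resampling method can be biased. For independent data and a misspecified linear model, least squares can have a bias of order $p/n$. Corrections are available for $p=o(n^{2/3})$, up to logarithms \citep{CKR}, and for $p\log^2n=o(n)$ \citep{CK}, under weaker moment conditions than ours. The related inversion bias of sketched matrices was studied by \citet{DLDM}. \citet{NLLM} correct it by reweighting sampled rows with known leverage scores; see also \citet{NGDL}. Our scalar weights are their factor, evaluated at the leverage $p/(nM)$. The result of \citet{NLLM} needs a sample of order at least $p\log p$, so its weights are positive. These papers do not give an efficiency bound under ICS.

We answer the three questions for the identity link with $p/n\to\kappa$. Cluster sizes are bounded, and the covariates satisfy the concentration condition (A2) below, which makes them nearly uncorrelated between members. Let $H=1/E(1/M)$. The contributions are as follows.

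First, inverse-size weighting is in general inconsistent when $\kappa>0$. Once $\kappa$ exceeds the smallest cluster size, no positive definite weight matrices remove the bias (Proposition~\ref{p1}).

Second, the signed weights $1/(M-p/n)$ give root-$n$ consistency for $0<\kappa<H$, provided $\kappa$ is not a possible size. Under the further condition (A4), so does a corrected GEE estimator with any working covariance (Theorem~\ref{t1}).

Third, and this is the main result, we find the exact local minimax risk near noninformative size, both with and without (A4). The two estimators attain it, the second when its working covariance is correct. Without (A4), root-$n$ estimation is impossible for $\kappa\ge H$. With (A4) the same is true if the size varies and the error covariances are nested (Theorem~\ref{t3}). In the absence of ICS, GEE works up to $\kappa=E(M)$.

The lower bound perturbs the design and the regression function together, an idea used by \citet{RTLV} and \citet{CG} to obtain rates. To obtain the constant we build a chain of hidden directions whose posterior is Gaussian. This lets the ICS effect imitate any polynomial in the sample Gram matrix, while the marginal model holds exactly.

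Section~\ref{s2} formulates the problem and defines the estimators. Section~\ref{s3} states the theorems, Section~\ref{s4} evaluates the bounds in an example, and Section~\ref{s5} discusses their limits. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $E(\xi;A)=E\{\xi\,\ind(A)\}$. The average over the $n$ clusters is $\En$, and $\kappa_n=p/n$. The positive constants $c$ and $C$ may change from line to line.

\section{Methodology}\label{s2}
\subsection{Problem Formulation}

We observe independent and identically distributed (i.i.d.) clusters $(M_i,X_i,Y_i)$, $i=1,\dots,n$. Here $Y_i\in\mathbb R^{M_i}$, and $X_i$ is an $M_i\times p$ matrix with rows $X_{ij}^T$. Let $N=\sum_iM_i$, and let $X$ be the stacked $N\times p$ matrix. With $J$ uniform on $\{1,\dots,M_i\}$, the marginal model is
\begin{equation}\label{model}
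E(Y_{iJ}\mid X_{iJ})=X_{iJ}^T\beta^*.
\end{equation}
The matrix $\Sigma=E(X_{iJ}X_{iJ}^T)$ is nonsingular and unknown. The target is $a^T\beta^*$ for a given $a\ne0$. Write
\[
Y_i=X_i\beta^*+\delta_i+\varepsilon_i,\qquad
\delta_i=E(Y_i\mid X_i,M_i)-X_i\beta^*,\qquad
\Delta=(E\|\delta_i\|^4)^{1/4}.
\]
Ordinary GEE theory assumes $\delta_i=0$. Model \eqref{model} only requires $E(\delta_{iJ}\mid X_{iJ})=0$.

Weight matrices $W_i$ define the estimator $\hat\beta_W=(\sum_iX_i^TW_iX_i)^{-1}\sum_iX_i^TW_iY_i$. The following proposition considers size-specific slopes, as in Example~1 of \citet{MWJ}.

\begin{Proposition}\label{p1}
Let $M$ have a fixed law $\pi$ with finite support and smallest value $m_0$. Let the $X_{ij}$ be i.i.d.\ $N(0,I)$ and independent of the sizes, and let $\varepsilon_i\mid X_i,M_i\sim N(0,R_{M_i})$ for fixed matrices $R_m$. Let $\delta_{ij}=\alpha_{M_i}a^TX_{ij}$, where $\|a\|=1$ and $E\alpha_M=0$. Suppose $p/n\to\kappa\in(0,EM)$.

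(i) If $W_i=I/M_i$, and $g>0$ solves $E\{Mg/(M+g)\}=\kappa$, then
\[
a^T(\hat\beta_W-\beta^*)\overset{P}{\to}\frac{E\{\alpha_MM/(M+g)\}}{E\{M/(M+g)\}}.
\]
The limit is nonzero whenever $\alpha_m$ is monotone and not constant.

(ii) Let $\kappa>m_0$ and $\alpha_m=\ind(m=m_0)-\pi_{m_0}$. Let the $W_i$ be any positive definite matrices computed from all the sizes and covariates. Then for some coordinate vector $a$,
\[
E|a^T(\hat\beta_W-\beta^*)|\ge\pi_{m_0}(1-m_0/\kappa)-o(1).
\]
\end{Proposition}

\subsection{Signed Weights}

In a large model each observation partly fits itself. A nominal weight $w$ acts like $w/(1+wg)$, where $g$ is the trace of the inverse weighted Gram matrix. Asking for the effective weight $1/M$ leads to $g=\kappa_n$, and so to
\begin{equation}\label{bI}
w_m=\frac1{m-\kappa_n},\qquad S=\frac1n\sum_iw_iX_i^TX_i,\qquad
\hat\beta_I=S^{-1}\frac1n\sum_iw_iX_i^TY_i.
\end{equation}
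Here $w_i$ means $w_{M_i}$, and the same convention applies to other functions of size. If some clusters have size below $\kappa_n$, their weights are negative. Part of the work is to show that the spectrum of $S$ still stays away from zero.

\subsection{Corrected Generalized Estimating Equations}

Let $R_m$ be a fixed positive definite working covariance for size $m$. The GEE estimator is $\hat\beta_G=S_G^{-1}n^{-1}\sum_iX_i^TR_i^{-1}Y_i$, where $S_G=n^{-1}\sum_iX_i^TR_i^{-1}X_i$. For $p<N$, define $\nu>0$, $t_m$, $v_G$ and $c_m$ by
\begin{equation}\label{nu}
t_m=\tr(R_m+\nu I)^{-1},\quad \nu\,\En t_M=\kappa_n,\quad
v_G=\frac1{\En t_M},\quad c_m=mw_m\Bigl(\frac1{t_m}-v_G\Bigr).
\end{equation}
The solution is unique because $\nu\,\En t_M$ increases from $0$ to $N/n$. The corrected estimator is
\begin{equation}\label{bR}
\hat\beta_R=\hat\beta_G+S^{-1}\frac1n\sum_ic_iX_i^TR_i^{-1}(Y_i-X_i\hat\beta_G).
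\end{equation}
When $R_m=I$, we have $c_m=w_m-n/(N-p)$, so $\hat\beta_R=\hat\beta_I$. For either estimator write $a^T\hat\beta=\sum_i\gamma_i^TY_i=\gamma^TY$. The vector $\gamma$ depends only on the sizes and covariates, and $X^T\gamma=a$. Hence
\[
a^T(\hat\beta-\beta^*)=\gamma^T\delta+\gamma^T\varepsilon.
\]

\section{Asymptotic Results}\label{s3}

The law of a cluster may change with $n$. The constant $K$ and the finite set $\cM$ are fixed. Put $Z_{ij}=\Sigma^{-1/2}X_{ij}$.

\begin{enumerate}
\item[(A1)] $M_i\in\cM$, $\pi_m=P(M_i=m)\ge1/K$ for $m\in\cM$, and $E(\|\varepsilon_i\|^4\mid X_i,M_i)\le K$.
\item[(A2)] For $m\in\cM$, $j,l\le m$ and every $p\times p$ matrix $B\neq0$,
\[
E\Bigl[\exp\Bigl\{\frac{|Z_{ij}^TBZ_{il}-\ind(j=l)\tr B|}{K\|B\|_F}\Bigr\}\Bigm|M_i=m\Bigr]\le2.
\]
\item[(A3)] $1/K\le\kappa_n\le H-1/K$, and $|m-\kappa_n|\ge1/K$ for $m\in\cM$.
\item[(A4)] Given $M_i=m$, the vectors $X_{i1},\dots,X_{im}$ are i.i.d.\ with mean zero, and $\delta_{ij}=\delta_m(X_{ij})$ for some function $\delta_m$.
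\end{enumerate}

\noindent{\bf Discussion of the conditions.}
By the Hanson--Wright inequality \citep{RV}, (A2) holds when all the entries of $Z_{i1},\dots,Z_{im}$ are independent, standardized and sub-Gaussian. It continues to hold, with a larger $K$, after a size-dependent change of this law by a bounded density ratio, and after adding boundedly many arbitrary sub-Gaussian covariates, as long as the second moment matrix stays well conditioned. So it allows an intercept, a cluster-level treatment, and dependence between size and covariates. It excludes designs in which a positive fraction of the covariates are substantially correlated within clusters. The errors may be arbitrarily correlated.

Condition (A4) is needed only for $\hat\beta_R$. Its second part is the condition of \citet{PA}, imposed given the size. No smoothness or sparsity of $\delta_m$ or $\beta^*$ is assumed.

\begin{theorem}[Root-$n$ consistency]\label{t1}
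Assume \eqref{model} and (A1)--(A3). Let $\hat\beta=\hat\beta_I$, or assume (A4) as well and let $\hat\beta=\hat\beta_R$ with any working covariances. There is an event $\cE$, concerning only the sizes and covariates, with $P(\cE)\to1$ uniformly, such that
\[
E\{(\gamma^T\delta)^2;\cE\}\le C\Delta^2\,\frac{a^T\Sigma^{-1}a}n,\qquad
E[\{a^T(\hat\beta-\beta^*)\}^2;\cE]\le C(1+\Delta^2)\frac{a^T\Sigma^{-1}a}n.
\]
The constant depends only on $K$, $\cM$ and the working covariances.
\end{theorem}

\begin{theorem}[Asymptotic normality]\label{t2}
In the setting of Theorem~\ref{t1}, suppose that $\Cov(\varepsilon_i\mid X_i,M_i)=R_{M_i}$ and that $\Delta\to0$, however slowly. Then
\[
a^T(\hat\beta-\beta^*)\Big/\Bigl(\sum_i\gamma_i^TR_i\gamma_i\Bigr)^{1/2}\overset D\to N(0,1).
\]
\end{theorem}

We now turn to optimality. Fix a law $\pi^0$ with support $\cM$ and positive definite matrices $R_m$, and take $K$ large enough in terms of these. Let $\cP_n(\eta)$ be the set of laws that satisfy \eqref{model}, (A1), (A2), $\Cov(\varepsilon_i\mid X_i,M_i)=R_{M_i}$, and
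\begin{equation}\label{nbhd}
\Delta\le\eta,\qquad|\pi_m-\pi^0_m|\le\eta,\qquad
\|E(Z_{ij}Z_{il}^T\mid M_i=m)-\ind(j=l)I\|\le\eta
\end{equation}
for all $m,j,l$. Both $\beta^*$ and $\Sigma$ are unrestricted. Let $\cP_n^+(\eta)$ be the subset on which (A4) holds. The local asymptotic minimax risk is
\[
\mathcal R=\lim_{\eta\downarrow0}\lim_{L\to\infty}\lim_{n\to\infty}\inf_{\hat\theta}\sup_{\cP_n(\eta)}
E\min\Bigl\{\frac{n(\hat\theta-a^T\beta^*)^2}{a^T\Sigma^{-1}a},\,L\Bigr\}.
\]
The infimum is over all estimators, possibly randomized. The limit in $n$ may be read as either $\liminf$ or $\limsup$. Define $\mathcal R^+$ in the same way from $\cP_n^+(\eta)$.

In the next theorem, $H$ and all expectations over $M$ refer to $\pi^0$. We put $t_m=\tr(R_m+\nu I)^{-1}$, where $\nu\ge0$ solves $\nu Et_M=\kappa$, and $V_G=1/Et_M$.

\begin{theorem}[Exact minimax risk]\label{t3}
Let $p/n\to\kappa$.

(i) If $0\le\kappa<H$, then
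\[
\mathcal R=V_I:=\frac{E(M^{-2}\tr R_M)}{1-\kappa/H},\qquad
\mathcal R^+=V_R:=V_G+\frac{E(1/t_M)-1/Et_M}{1-\kappa/H}.
\]
For $\kappa\notin\cM\cup\{0\}$, these risks are attained by $\hat\beta_I$ and $\hat\beta_R$, respectively.

(ii) If $\kappa\ge H$, then for every $\eta>0$ and $L<\infty$,
\[
\inf_{\hat\theta}\sup_{\cP_n(\eta)}P\{n(\hat\theta-a^T\beta^*)^2>L\,a^T\Sigma^{-1}a\}\to1.
\]
The same holds over $\cP_n^+(\eta)$ if $|\cM|\ge2$ and $R_m$ is a principal submatrix of $R_{m'}$ whenever $m<m'$.
\end{theorem}

\begin{Remark}
If every error has variance $\sigma^2$, then $V_I/n$ is asymptotically $\sigma^2/(nH-p)$. This is the least squares variance for $nH$ independent observations. The number $nH$ is the effective sample size of \citet{Kish} for the weights $1/M_i$.
\end{Remark}

\begin{Remark}\label{r2}
Let $\delta=0$ and let the $X_{ij}$ be i.i.d.\ $N(0,I)$, independent of the sizes. Then GEE has asymptotic variance $V_G/n$ for every $0<\kappa<EM$ (Appendix~\ref{aP}). Under (A4), the price of robustness to ICS is therefore $V_R-V_G$. It is the gap between the reciprocals of the harmonic and arithmetic means of $t_M$, multiplied by $1/(1-\kappa/H)$. The further loss $V_I-V_R$ is the price of dropping (A4).
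\end{Remark}

\section{Numerical Illustration}\label{s4}

\citet{MWJ} simulate sizes $2$, $4$ and $15$ with probabilities $9/16$, $3/8$ and $1/16$, and errors with unit variance and exchangeable correlation $0.5$. Then $H\approx2.64$ and $EM\approx3.56$. The table evaluates the formulas above for this choice; it is not a simulation.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\kappa$&0&1&2.5&3\\ \hline
$V_G$ (GEE without ICS)&0.177&0.261&0.741&1.53\\
$\mathcal R^+$ (robust, under (A4))&0.272&0.468&6.43&$\infty$\\
$\mathcal R$ (robust, without (A4))&0.379&0.611&7.28&$\infty$\\ \hline
\end{tabular}
\end{center}

At $\kappa=0$, using the correlation properly lowers the variance by 28\% relative to inverse-size weighting. At $\kappa=2.5$, resampling one member per cluster leaves fewer observations than covariates, and positive weights fail by Proposition~\ref{p1}. The estimator \eqref{bI} gives clusters of size two the weight $-2$ and is root-$n$ consistent.

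\section{Discussions}\label{s5}

In the models studied here, the harmonic mean of the cluster size determines how many covariates can be fitted at the root-$n$ rate. Under (A4), the estimator \eqref{bR} has both properties of GEE: it is root-$n$ consistent for every working covariance and locally minimax for the true one.

The results have limits. They concern the identity link and bounded sizes, and they rely on (A2). The exact constants and the normal limit are for weak ICS; for ICS of fixed strength we prove the root-$n$ rate. The factor $1/(1-\kappa/H)$ in the lower bound uses the possibility that the covariate law depends, however weakly, on the size. We do not treat variable selection. In a sparse problem $p$ should be read as the size of the true model, so that our results describe the oracle problem.

\appendix
\section{Proofs}

Both estimators are equivariant under linear changes of the covariates. In Appendices~\ref{aG}--\ref{aU} we therefore take $\Sigma=I$ and $\|a\|=1$, and we assume (A1)--(A3).

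An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $\xi\prec e_n$ if $\|\xi\|\le n^\epsilon e_n$ w.o.p.\ for every $\epsilon>0$. Such bounds pass to expectations for variables with polynomially bounded moments. We write $\xi=O_*(e_n)$ if $E\|\xi\|^k\le C_ke_n^k$ for every $k$.

We condition on the sizes. Their frequencies satisfy $\max_m|\hat\pi_m-\pi_m|\le n^{-1/3}$ w.o.p., and we assume that they do. Let $E_m$ denote expectation over a cluster of size $m$, and put $\Sigma_m=E_m(X_i^TX_i)/m$. Then $\sum_m\pi_m\Sigma_m=I$. By (A2), for deterministic $B$ and $y$,
\begin{equation}\label{qf}
X_iBX_i^T=(\tr B)I+O_*(\|B\|_F),\quad X_iy=O_*(\|y\|),\quad
\|E_m(X_{ij}X_{il}^T)-\ind(j=l)I\|_F\le C.
\end{equation}
Also $\|X_iy\|^2$ is sub-exponential. Bernstein's inequality on a net of the unit sphere gives $\|X\|^2\le Cn$ w.o.p.

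\subsection{A spectral gap}\label{aG}

\begin{lemma}\label{l1}
Let $(w_m,g_0)$ be either $(1/(m-\kappa_n),\kappa_n)$ or $(1,p/(N-p))$, and put $S_w=n^{-1}\sum_iw_iX_i^TX_i$. Then w.o.p.\ $\|S_w^{-1}\|\le C$ and $|n^{-1}\tr S_w^{-1}-g_0|\le Cn^{-1/100}$. The same holds after deleting any one cluster.
\end{lemma}

\begin{proof}
We adapt the two-stage method of \citet{BS}. Put
\[
\phi(\zeta)=\En\{Mw/(1+w\zeta)\}-\kappa_n/\zeta.
\]
In both cases $\phi(g_0)=0$, and $g_0$, $\phi'(g_0)$, $|w_m|$ and $w_m/(1+w_mg_0)$ lie between positive constants. In the first case $\phi'(g_0)=1/\kappa_n-\En(1/M)$, and this is where $\kappa_n<H$ is used. Deleting a cluster moves the zero of $\phi$ by $O(1/n)$ and does not affect the argument.

For a small constant $r_0$, the function $\phi$ has an analytic inverse $\psi$ on $|z|\le4r_0$, with $\psi(0)=g_0$. It is real on the real axis. Let $s=n^{-1/100}$, and consider $z=x+\mathrm{i}ls$ with $|x|\le2r_0$ and $l=1,\dots,100$. Put $G=(S_w-z)^{-1}$ and $g=n^{-1}\tr G$. Let $G_i$ and $g_i$ omit cluster $i$, and let $q_i=X_iG_iX_i^T/n$. The Woodbury formula gives $(I+w_iq_i)^{-1}=I-w_iX_iGX_i^T/n$ and, for any matrix $D$,
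\begin{align}
\tr D+z\tr(DG)&=\sum_iw_i\tr\{n^{-1}X_iDG_iX_i^T(I+w_iq_i)^{-1}\},\label{id1}\\
\tr(DG)-\tr(DG_i)&=-w_i\tr\{n^{-1}X_iG_iDG_iX_i^T(I+w_iq_i)^{-1}\}.\label{id2}
\end{align}

\emph{Step 1: counting eigenvalues.} By partial fractions,
\[
k(y):=\prod_{l=1}^{100}(y^2+l^2)^{-1}=\sum_le_l\im(y-\mathrm{i}l)^{-1}
\]
for real constants $e_l$. Its decay at infinity gives $\sum_le_ll^j=0$ for odd $j<199$. Summing over the eigenvalues $\lambda$ of $S_w$,
\[
\sum_\lambda k\{(\lambda-x)/s\}=ns\sum_le_l\im g(x+\mathrm{i}ls).
\]
Let $\Psi$ be analytic and bounded on $|z|\le4r_0$ and real on the real axis. Then $\im\Psi(x+\mathrm{i}y)$ is odd in $y$, so $\sum_le_l\im\Psi(x+\mathrm{i}ls)=O(s^{199})$. Therefore
\begin{equation}\label{count}
\#\{\lambda:|\lambda-x|\le s\}\le Cn^{-1}+Cns\max_l|(g-\Psi)(x+\mathrm{i}ls)|.
\end{equation}

\emph{Step 2: a rough estimate.} W.o.p.\ we have $\im g\ge cs$, $|g|\le C/s$ and $\|(I+w_iq_i)^{-1}\|\le C/s$. Since $G-G_i$ has bounded rank, \eqref{qf} gives $q_i-gI\prec n^{-1/2}s^{-1}$. So \eqref{id1} with $D=I$ yields $\phi(g)-z\prec n^{-1/2}s^{-4}$. In particular $\im\phi(g)>0$ w.o.p.

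Put $\omega(\zeta)=\kappa_n^{-1}\En\{Mw^2|\zeta|^2/|1+w\zeta|^2\}$. Then $\im\phi(\zeta)=\kappa_n|\zeta|^{-2}\{1-\omega(\zeta)\}\im\zeta$, so $\omega(g)<1$. Also $\omega(g_0)=1-g_0^2\phi'(g_0)/\kappa_n$, so $\omega(\psi(z))\le1-c$ when $r_0$ is small. By the Cauchy--Schwarz inequality,
\[
|\phi(g)-\phi(\psi)|\ge|g-\psi|\,\frac{\kappa_n}{|g\psi|}\bigl[1-\{\omega(g)\omega(\psi)\}^{1/2}\bigr]\ge cs|g-\psi|.
\]
Thus $g-\psi(z)\prec n^{-1/2}s^{-5}$. By \eqref{count}, the number of eigenvalues in $[-2r_0,2r_0]$ is $\prec n^{1/2}s^{-5}$. By interlacing this also holds without cluster $i$. Hence for $|x|\le r_0$, w.o.p.,
\begin{equation}\label{rough}
\tr\{(G_iG_i^*)^2\}\le Cn,\qquad\|(I+w_iq_i)^{-1}\|\le C,\qquad|1+w_ig_i|\ge c.
\end{equation}

\emph{Step 3: a sharp estimate.} Let $|x|\le r_0$, let $D$ be deterministic with $\|D\|\le C$, and put $\bar G=EG$. By \eqref{rough}, both $\|DG_i\|_F$ and $\|G_iDG_i\|_F$ are at most $C\sqrt n$ w.o.p. So the right side of \eqref{id2} is a bounded quantity not involving $X_i$, plus an error $\prec n^{-1/2}$. The martingale differences of $\tr(DG)$ are therefore $\prec n^{-1/2}$. Burkholder's inequality gives
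\begin{equation}\label{burk}
\tr(DG)-\tr(D\bar G)\prec1,\qquad\tr(DG_i)-\tr(D\bar G)\prec1.
\end{equation}

Write $\mathcal Q_m(B)=E_m(X_iBX_i^T)/n$ and $\bar\Gamma_m=\mathcal Q_m(\bar G)$. For a family $\Gamma=(\Gamma_m)$ of complex $m\times m$ matrices, put
\[
A(\Gamma)=\sum_m\hat\pi_mw_mE_m\{X_i^T(I+w_m\Gamma_m)^{-1}X_i\},\qquad
\Phi_m(\Gamma,z)=\mathcal Q_m[\{A(\Gamma)-z\}^{-1}].
\]
Since $A(g_0I)\succeq cI$, the map $\Phi$ is analytic and bounded on a fixed neighborhood of $(g_0I,0)$. By Step 2 and \eqref{qf}, $\bar\Gamma_m=\psi(z)I+o(1)$.

By \eqref{qf} and \eqref{burk}, the matrices $X_iDG_iX_i^T/n-\mathcal Q_{M_i}(D\bar G)$ and $q_i-\bar\Gamma_{M_i}$ are $\prec n^{-1/2}$, and their expectations are $\prec n^{-1}$. Expand \eqref{id1} to first order in these matrices and take expectations. This gives $\tr D-\tr[D\bar G\{A(\bar\Gamma)-z\}]\prec1$. Replacing $D$ by $\{A(\bar\Gamma)-z\}^{-1}D$,
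\begin{equation}\label{de}
\tr(D\bar G)-\tr[D\{A(\bar\Gamma)-z\}^{-1}]\prec1.
\end{equation}
Taking $D=E_m(X_{il}X_{ij}^T)$ shows that $\bar\Gamma-\Phi(\bar\Gamma,z)\prec n^{-1}$.

By the last bound in \eqref{qf}, uniformly on the neighborhood,
\[
\Phi_m(\Gamma,z)=\kappa_n\Bigl\{\sum_{m'}\hat\pi_{m'}w_{m'}\tr(I+w_{m'}\Gamma_{m'})^{-1}-z\Bigr\}^{-1}I+O(n^{-1/2}).
\]
At $z=0$ the leading term fixes $g_0I$. Its derivative in $\Gamma$ there has rank one and trace $\omega(g_0)\le1-c$. Apply the implicit function theorem, with $r_0$ chosen small enough. The equation $\Gamma=\Phi(\Gamma,z)$ has a bounded analytic solution $\Gamma(z)$ on $|z|\le4r_0$, which is real for real $z$, and $\bar\Gamma-\Gamma(z)\prec n^{-1}$.

Put $\Psi(z)=n^{-1}\tr\{A(\Gamma(z))-z\}^{-1}$. Then \eqref{burk} and \eqref{de} give $g-\Psi\prec n^{-1}$. The count in \eqref{count} is now $\prec s$, so it is zero w.o.p. A union bound over a grid of $x$ shows that $[-r_0,r_0]$ contains no eigenvalue. Finally $|g(0)-g(\mathrm{i}s)|\le Cs$, and Step 2 gives $|g(\mathrm{i}s)-g_0|\le Cs$.
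\end{proof}

\subsection{Leaving out one cluster}

Put $S_C=n^{-1}\sum_ic_iX_i^TR_i^{-1}X_i$, $u=S^{-1}a$ and $b=S_G^{-1}(a-S_Cu)$. By \eqref{bR},
\begin{equation}\label{gamma}
n\gamma_i=R_i^{-1}X_i(b+c_iu).
\end{equation}
For $\hat\beta_I$, which has working covariance $I$, this reduces to $n\gamma_i=w_iX_iu$. Let $\bX_i=\diag(X_i,X_i)$ and
\[
B_i=\begin{pmatrix}R_i^{-1}&c_iR_i^{-1}\\0&w_iI\end{pmatrix},\quad
\bS=\frac1n\sum_i\bX_i^TB_i\bX_i=\begin{pmatrix}S_G&S_C\\0&S\end{pmatrix},\quad
v=\binom bu=\bS^{-1}\binom aa.
\]
The subscript $(i)$ means that cluster $i$ is omitted from these sums. Let $\cE$ be the event that $\|X\|^2\le Cn$ and that the conclusions of Lemma~\ref{l1} hold in both cases for the full sample. Define $\cE_{(i)}$ in the same way without cluster $i$. These events hold w.o.p., and $\|\bS^{-1}\|\le C$ on $\cE$. We set $v=0$ and $\gamma=0$ off $\cE$, and $v_{(i)}=0$ off $\cE_{(i)}$. Identities below are used on the intersection of these events. Its complement contributes negligibly to every moment that we compute.

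\begin{lemma}\label{l2}
We have $v-v_{(i)}=O_*(n^{-1/2})$ and
\begin{align}
w_iX_iu&=M_i^{-1}X_iu_{(i)}+O_*(n^{-1/2}),\label{loo1}\\
n\gamma_i&=(R_i+\nu I)^{-1}X_i\{b_{(i)}-v_Gu_{(i)}+u_{(i)}/t_i\}+O_*(n^{-1/2}).\label{loo2}
\end{align}
\end{lemma}

\begin{proof}
Let $T_i=B_i^{-1}+\bX_i\bS_{(i)}^{-1}\bX_i^T/n$. By the Woodbury formula, $T_i^{-1}=B_i-B_i\bX_i\bS^{-1}\bX_i^TB_i/n$, which is bounded, and
\begin{equation}\label{wood}
\binom{n\gamma_i}{w_iX_iu}=B_i\bX_iv=T_i^{-1}\bX_iv_{(i)},\qquad
v-v_{(i)}=-n^{-1}\bS_{(i)}^{-1}\bX_i^TB_i\bX_iv.
\end{equation}
This proves the first claim. Let $\Lambda$ be the $2\times2$ matrix of block traces of $\bS^{-1}/n$. It is upper triangular, with entries $\lambda_1,\lambda_{12},\lambda_2$. Deleting a cluster changes it by $O(1/n)$. By \eqref{qf},
\begin{equation}\label{Ti}
T_i=\begin{pmatrix}R_i+\lambda_1I&(\lambda_{12}-c_i/w_i)I\\0&(M_i-\kappa_n+\lambda_2)I\end{pmatrix}+O_*(n^{-1/2}).
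\end{equation}
The leading matrix has a bounded inverse, because $\lambda_1>0$ and $\lambda_2-\kappa_n=o(1)$ by Lemma~\ref{l1}.

Take block traces in the identity $I=n^{-1}\sum_i\bX_i^TT_i^{-1}\bX_i\bS_{(i)}^{-1}$. The diagonal blocks give
\begin{equation}\label{traces}
\kappa_n=\En\{\lambda_1\tr(R_M+\lambda_1I)^{-1}\}+O_*(n^{-1/2}),\quad
\kappa_n=\En\frac{M\lambda_2}{M-\kappa_n+\lambda_2}+O_*(n^{-1/2}).
\end{equation}
The first function of $\lambda_1$ has derivative bounded below on bounded sets. The second function of $\lambda_2$ has derivative $1-\kappa_n\En(1/M)\ge c$ at $\kappa_n$. So $\lambda_1-\nu$ and $\lambda_2-\kappa_n$ are $O_*(n^{-1/2})$. The upper right block then gives
\[
\lambda_{12}\,\En\{t_M(1-\kappa_n/M)\}+\kappa_n\En(1-v_Gt_M)=O_*(n^{-1/2}).
\]
The second term is zero by \eqref{nu}. The coefficient of $\lambda_{12}$ equals $(\kappa_n/\nu)\En(1-\nu t_M/M)\ge c$. Hence $\lambda_{12}=O_*(n^{-1/2})$. Substituting in \eqref{Ti} and \eqref{wood} proves \eqref{loo1} and \eqref{loo2}.
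\end{proof}

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}, and the upper bound}\label{aU}

\begin{proof}[Proof of Theorem~\ref{t1}]
Put $\bar u=Eu$, $\bar b=Eb$ and $\ell_m=E_m(X_i^T\delta_i)/m$. Then $\|\ell_m\|\le C\Delta$, and \eqref{model} gives $\sum_m\pi_m\ell_m=0$. Multiply $a=n^{-1}\sum_iX_i^T(w_iX_iu)$ by a fixed unit vector, take expectations and use \eqref{loo1}. The bound is uniform in that vector, so in Euclidean norm
\begin{equation}\label{ubar}
a=\sum_m\hat\pi_m\Sigma_m\bar u+O(n^{-1/2}).
\end{equation}
For $\hat\beta_I$, \eqref{loo1} also gives
\begin{equation}\label{bias}
E(\gamma^T\delta)=\bar u^T\sum_m(\hat\pi_m-\pi_m)\ell_m+O(\Delta n^{-1/2}).
\end{equation}

For $\hat\beta_R$, condition (A4) implies that for any matrix $\Omega$,
\[
E_m(X_i^T\Omega X_i)=(\tr\Omega)\Sigma_m,\qquad E_m(X_i^T\Omega\delta_i)=(\tr\Omega)\ell_m.
\]
Treating $a=X^T\gamma$ as above and using \eqref{loo2},
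\[
a=\sum_m\hat\pi_m\Sigma_m\{t_m(\bar b-v_G\bar u)+\bar u\}+O(n^{-1/2}).
\]
Subtract \eqref{ubar}. Since $\sum_m\hat\pi_mt_m\Sigma_m\succeq cI$, we obtain $\|\bar b-v_G\bar u\|=O(n^{-1/2})$. By \eqref{loo2} again,
\[
E(\gamma^T\delta)=\sum_m\hat\pi_m\ell_m^T\{t_m(\bar b-v_G\bar u)+\bar u\}+O(\Delta n^{-1/2}).
\]
So \eqref{bias} holds for $\hat\beta_R$ too.

For the variance, let $\tilde\delta_i=(\delta_i^T,0)^T$ and $f=n^{-1}\sum_i\bX_i^TB_i^T\tilde\delta_i$. Then $\gamma^T\delta=f^Tv$, and $\|f\|\le C\|\delta\|/\sqrt n$ on $\cE$. By \eqref{wood},
\[
f^Tv-f_{(i)}^Tv_{(i)}=n^{-1}\{\tilde\delta_i-\bX_i(\bS_{(i)}^{-1})^Tf_{(i)}\}^TB_i\bX_iv.
\]
The factor in braces has $L^4$ norm at most $C\Delta$, and $B_i\bX_iv=O_*(1)$. The Efron--Stein inequality gives $\Var(\gamma^T\delta)\le C\Delta^2/n$.

Include the event on $\hat\pi$ in $\cE$, and average over the sizes using $E(\hat\pi_m-\pi_m)^2\le1/n$. This proves the first bound. The second follows because $\|\gamma\|^2\le C/n$ on $\cE$ and the $\varepsilon_i$ are conditionally independent and centered.
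\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
On $\cE$ we have $1=\|X^T\gamma\|^2\le Cn\|\gamma\|^2$. Lemma~\ref{l2} gives $\sum_i\|\gamma_i\|^4=O_P(n^{-3})$. So Lyapunov's theorem applies to $\gamma^T\varepsilon$, conditionally on the sizes and covariates. By Theorem~\ref{t1}, $\sqrt n\gamma^T\delta=O_P(\Delta)\to0$.
\end{proof}

From now on $R=\diag(R_1,\dots,R_n)$ is the true error covariance and $V_n=n\gamma^TR\gamma$. We pair $\cP_n(\eta)$ with $\hat\beta_I$ and $V=V_I$, and $\cP_n^+(\eta)$ with $\hat\beta_R$ and $V=V_R$.

\begin{lemma}\label{l3}
Let $0<\kappa<H$, $\kappa\notin\cM$, and let $\eta$ be small. Uniformly over the class, $E(|V_n-V|;\cE)\le C\eta+o(1)$.
\end{lemma}

\begin{proof}
Condition (A3) holds after enlarging $K$. Write $\approx$ for equality up to $O(\eta)+o(1)$. By \eqref{nbhd}, $E_m(X_i^T\Omega X_i)\approx(\tr\Omega)I$ in operator norm. The proof of Theorem~\ref{t1} gives $a^T\bar u\approx1$ and $a^T\bar b\approx v_G$.

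Since $a^Tu=n^{-1}\sum_i(M_i-\kappa_n)\|w_iX_iu\|^2$, equation \eqref{loo1} gives $1\approx(1-\kappa/H)E\|u\|^2$. For $\hat\beta_I$ it also gives $EV_n\approx E(M^{-2}\tr R_M)E\|u\|^2\approx V_I$.

For $\hat\beta_R$, \eqref{gamma} gives $V_n=a^Tb+n^{-1}\sum_i(c_i/w_i)(n\gamma_i)^T(w_iX_iu)$. By Lemma~\ref{l2},
\[
EV_n\approx v_G+\En\bigl[(1/t_M-v_G)\bigl\{t_ME\{(b-v_Gu)^Tu\}+E\|u\|^2\bigr\}\bigr]\approx V_R,
\]
because $\En(1-v_Gt_M)=0$.

In both cases $V_n=v^T\mathbf Av$, where $\mathbf A=n^{-1}\sum_i\bX_i^T\tilde B_i\bX_i$ for bounded symmetric matrices $\tilde B_i$. By \eqref{wood}, the quantities $v^T(\mathbf A-\mathbf A_{(i)})v$, $v_{(i)}^T\mathbf A_{(i)}(v-v_{(i)})$ and $\|v-v_{(i)}\|^2$ are $O_*(1/n)$. The Efron--Stein inequality gives $\Var(V_n)\le C/n$.
\end{proof}

Theorem~\ref{t1} and Lemma~\ref{l3} bound the truncated risk by $V+C\eta+o(1)$. This is the upper bound in Theorem~\ref{t3} for $\kappa\notin\cM\cup\{0\}$.

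\subsection{The lower bound}\label{aL}

Let $0<\kappa<H$, $\kappa\notin\cM$ and $\|a\|=1$, and fix $\eta>0$. We no longer whiten the covariates or condition on the sizes. Call $\mathcal D=(M_i,X_i)_{i\le n}$ the design. Put $y=\sqrt n\gamma$. Then
\begin{equation}\label{lf}
y^TRy=V_n,\qquad X^Ty=\sqrt n\,a,\qquad R_iy_i=n^{-1/2}(X_ib^\circ+C_iX_iu),
\end{equation}
where $(b^\circ,C_m)=(0,w_mR_m)$ for $\hat\beta_I$ and $(b^\circ,C_m)=(b,c_mI)$ for $\hat\beta_R$. The least favorable change in the mean of $Y$ is along $Ry$. This vector depends on the whole design through $u=S^{-1}a$. We construct a mixture of i.i.d.\ laws in the model that imitates it.

Let $\cE'$ be the event that $\|X\|^2/n$, $\|S\|$, $\|S^{-1}\|$, $\|S_G^{-1}\|$ and the $|c_m|$ are at most a constant $C_0$. By Lemma~\ref{l1}, a single $C_0$ makes $\cE'$ hold w.o.p.\ under all the laws used below. Fix $\epsilon>0$ and a polynomial $\wp(x)=\sum_{k=0}^r\wp_kx^k$, with $r\ge1$, such that $|\wp(x)-1/x|\le\epsilon$ for $1/C_0\le|x|\le C_0$. Then $\|\wp(S)a-u\|\le\epsilon$ on $\cE'$.

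We will choose $\rho$ small and then $\tau$ large, both fixed as $n\to\infty$. The constants $K_r$, and those in $O_r(\cdot)$, may depend on $\wp$ but not on $\rho$.

\medskip\noindent\emph{Step 1: the prior on the design.}
Let $h_0=a$, and let $h=(h_1,\dots,h_r)$ range over the set $\mathcal H=\{\max_k\|h_k\|\le2\}\subset(\mathbb R^p)^r$. Put
\[
Q_h(x)=\rho\sum_{k=1}^r(h_{k-1}^Tx)(h_k^Tx).
\]
Under the reference law, $M\sim\pi^0$ and the rows are i.i.d.\ $N(0,I)$. Let $P_h$ be the law of $(M_i,X_i)$ whose density relative to it is
\[
\exp\Bigl\{\kappa_nw_{M_i}\sum_jQ_h(X_{ij})\Bigr\}\Big/\mathcal Z(h).
\]
Under $P_h$, given the size, the rows are i.i.d.\ centered Gaussian vectors. Their covariance is within $O_r(\rho)$ of $I$ in Frobenius norm, and the law of the size is within $O_r(\rho)$ of $\pi^0$. So for small $\rho$, all the conditions that $\cP_n^+(\eta)$ places on the design hold. In particular (A2) holds with an absolute constant. Also $a^T\Sigma^{-1}a=1+O_r(\rho)$.

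Give $h$ the prior density proportional to $\mathcal Z(h)^n\exp(-p\sum_{k\ge1}\|h_k\|^2/2)$ on $\mathcal H$. Its posterior density given $\mathcal D$ is proportional to
\begin{equation}\label{post}
\exp\Bigl(-\frac p2\sum_{k=1}^r\|h_k\|^2+p\rho\sum_{k=1}^rh_{k-1}^TSh_k\Bigr)
\end{equation}
on $\mathcal H$. On $\cE'$ and for small $\rho$, the function \eqref{post} defines a Gaussian law $\Pi$ on the whole space. Its covariance is $p^{-1}(I-\rho\mathcal J\otimes S)^{-1}$, where $\mathcal J$ is the adjacency matrix of the path on $r$ vertices. The Neumann series gives
\begin{equation}\label{pmean}
E_\Pi h_k=\rho^k\{S^ka+O_r(\rho)\}.
\end{equation}
Hence $\Pi(\mathcal H)\ge1-e^{-cp}$ for large $p$, and the posterior is within $e^{-cp}$ of $\Pi$ in total variation.

\medskip\noindent\emph{Step 2: the prior on the regression.}
Let $\pi_m(x;h)=P_h(M_i=m\mid X_{iJ}=x)$. Let $d$ collect scalars $d_{mk}$ and traceless $m\times m$ matrices $D_{mk}$, for $m\in\cM$ and $0\le k\le r$. For the class $\cP_n^+(\eta)$ the $D_{mk}$ are set to zero. In a cluster of size $m$, take $\varepsilon_i\sim N(0,R_m)$ independent of $X_i$, and
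\begin{equation}\label{delta}
\delta_{ij}=\frac1{\sqrt n}\sum_{k=0}^r\rho^{-k}\Bigl[(h_k^TX_{ij})\Bigl\{d_{mk}-\sum_{m'}\pi_{m'}(X_{ij};h)d_{m'k}\Bigr\}+(D_{mk}X_ih_k)_j\Bigr].
\end{equation}
At $j=J$, the first term has conditional mean zero given $X_{iJ}$. The second has conditional mean $m^{-1}(\tr D_{mk})h_k^TX_{iJ}=0$ given $X_{iJ}$ and $M_i=m$. So \eqref{model} holds exactly, and (A4) holds when the $D_{mk}$ vanish.

Take $\beta^*\sim N(0,I)$ and $d\sim N(0,\tau^2I)$, independent of each other and of $h$. Since $\Delta=O_r(\rho^{-r}\|d\|n^{-1/2})$, the prior probability of the class tends to one. Denote the vector \eqref{delta} by $\mu(h,d)\in\mathbb R^N$. It is linear in $d$.

\medskip\noindent\emph{Step 3: only the posterior mean of $\mu$ matters.}
We have
\[
\pi_m(x;h)\propto\pi_m^0\mathcal Z_m(h)^{m-1}\exp\{\kappa_nw_mQ_h(x)\},
\]
where $\mathcal Z_m(h)$ is the standard Gaussian integral of the last factor. The function $\log\mathcal Z_m$ is $K_r$-Lipschitz on $\mathcal H$. By Gaussian concentration, it is within $O_P(p^{-1/2})$ of its posterior median. Replace it by that median. Then $\pi_m(x;h)$ becomes $\tilde\pi_m(Q_h(x))$, where
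\[
\tilde\pi_m(s)=\frac{\tilde\pi_m(0)e^{\kappa_nw_ms}}{\sum_{m'}\tilde\pi_{m'}(0)e^{\kappa_nw_{m'}s}}
\]
and the $\tilde\pi_m(0)$ depend only on $\mathcal D$. Each derivative of $\tilde\pi_m$ is bounded by a constant. Call the resulting vector $\tilde\mu(h,d)$. Since $\|Xh_k\|^2\le Cn$, we have $\|\mu-\tilde\mu\|=o_P(1)$. Put $\bar\mu(d)=E_\Pi\tilde\mu(h,d)$.

We need two facts about the rows. Let $x^T$ be a row in a cluster of size $m$, and write $S=S_x+w_mxx^T/n$. Put $\xi_x=\sum_{l\ge0}C_1^{-l}|x^TS_x^la|$ for a large constant $C_1$. Given $h$ and the sizes, $x$ is independent of $S_x$, so $E(\xi_x^k;\cE')$ is bounded for each $k$, uniformly in $\rho$. Expanding the powers of $S_x+w_mxx^T/n$ gives, on $\cE'$,
\begin{equation}\label{rows}
|x^TS^la|\le C^l\xi_x,\qquad|x^TS^lx|/p\le C^{l+1},\qquad x^TS^lx/p=s_{ml}+o_P(1).
\end{equation}
The last relation is for fixed $l$ and is uniform over the rows. It follows from $x^TS_x^jx/n=n^{-1}\tr S^j+o_P(1)$. The bounded number $s_{ml}$ depends on $\mathcal D$, but it depends on the row only through $m$.

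Each coordinate of $\sqrt n\tilde\mu$ is a function of the numbers $h_k^Tx$ in one cluster, and its gradient grows at most quadratically. Under $\Pi$ these numbers have means $O_r(\xi_x)$ and bounded variances. For fixed $d$ and any unit vector $e\in\mathbb R^N$, the Gaussian Poincar\'e inequality therefore gives
\[
\Var_\Pi(e^T\tilde\mu)\le C_{\rho,d}\,\frac{\|X\|^2}{np}\max_x(1+\xi_x)^4=o_P(1).
\]
Also $E_\Pi\|\tilde\mu\|^2\le C_{\rho,d}$.

Let $U=R^{-1/2}(\tilde\mu-\bar\mu)$, and let $U'$ be an independent copy under $\Pi$. Then
\[
E_\Pi(U^TU')^2\le\|\Cov_\Pi U\|\,E_\Pi\|U\|^2=o_P(1).
\]
Condition on $\|U\|\le T$, which costs $O(T^{-2})$ in total variation. The chi-squared divergence of the resulting mixture of the laws $N(U,I)$ from $N(0,I)$ is $E\exp(U^TU')-1$. It tends to zero by bounded convergence. Now let $T\to\infty$. The joint law of $(\beta^*,d,\mathcal D,Y)$ is thus within $o(1)$, in total variation, of the law in which
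\begin{equation}\label{lin}
Y\mid\beta^*,d,\mathcal D\sim N\{X\beta^*+\bar\mu(d),R\}.
\end{equation}

Finally, $\|y\|\le C$ on $\cE'$, so the variance bound gives $y^T(\mu-\bar\mu)=o_P(1)$. Theorem~\ref{t1} gives $y^T\mu=O_P(\Delta)=o_P(1)$. By linearity in $d$,
\begin{equation}\label{orth}
\sup_{\|d\|\le1}|y^T\bar\mu(d)|=o_P(1).
\end{equation}

\medskip\noindent\emph{Step 4: the posterior mean can point in the required direction.}
Fix a row $x^T$ and a function $f$ with bounded derivatives of all orders. In both $Q_h$ and \eqref{post}, temporarily give the $l$th link its own coefficient $\rho_l$. Put
\[
F_k(\rho_1,\dots,\rho_r)=E_\Pi\{(h_k^Tx)f(Q_h(x))\}.
\]
Changing the signs of $\rho_l$ and of $h_l,\dots,h_r$ preserves $Q_h$ and \eqref{post}. So $F_k$ is odd in each of $\rho_1,\dots,\rho_k$. Its Taylor polynomial of degree $k$ at zero is therefore a multiple of $\rho_1\cdots\rho_k$.

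The normalizing constant of \eqref{post} is even in each $\rho_l$, so it does not affect this coefficient. In the numerator each of the first $k$ links is taken exactly once, either from $f$ or from the exponential. Integrating over independent $h_l\sim N(0,I/p)$ gives
\begin{equation}\label{taylor}
\rho^{-k}F_k(\rho,\dots,\rho)=\sum_{\mathcal I\subset\{1,\dots,k\}}f^{(|\mathcal I|)}(0)\,x^TA_k\cdots A_1a+O_r\{\rho(1+\xi_x)^{K_r}\},
\end{equation}
where $A_l=xx^T/p$ for $l\in\mathcal I$ and $A_l=S$ otherwise. To justify the remainder, note that $(h_l^Tx)_l$ is Gaussian under $\Pi$. By the Neumann series and \eqref{rows}, the derivatives up to order $r+1$ of its mean are $O_r(\xi_x)$, and those of its covariance are $O_r(1)$. The derivatives of the integrand grow polynomially.

The term $\mathcal I=\emptyset$ in \eqref{taylor} is $f(0)x^TS^ka$. Every other term is a multiple of $x^TS^la$ for some $l<k$, with a coefficient containing a product of factors $x^TS^jx/p$. By \eqref{rows}, these factors asymptotically depend on the row only through $m$.

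Apply this with $f=d_{mk}-\sum_{m'}\tilde\pi_{m'}d_{m'k}$. Up to the errors just described, the scalar part of $\sqrt n\bar\mu(d)$ at this row is $\sum_{l=0}^re_{ml}\,x^TS^la$, where
\[
e_{ml}=d_{ml}-\sum_{m'}\tilde\pi_{m'}(0)d_{m'l}+\mathcal L_{ml}.
\]
Here $\mathcal L_{ml}$ is a linear form in the $d_{m'k}$ with $k>l$, and its coefficients are $O_r(1)$. Define $d^\circ$ recursively, for $l=r,\dots,0$, by
\[
d^\circ_{ml}=\wp_l\,\frac{\tr C_m}m-\mathcal L_{ml},\qquad
D^\circ_{ml}=\wp_l\Bigl(C_m-\frac{\tr C_m}mI\Bigr).
\]
Then $\|d^\circ\|\le K_r$. For $\hat\beta_R$ the matrices $D^\circ_{ml}$ vanish, as required. The difference $e_{ml}-\wp_l\tr C_m/m$ does not depend on $m$. Using \eqref{pmean} for the traceless part, we find a vector $b'$, with $\|b'\|\le K_r$, such that $\bar\mu(d^\circ)$ has blocks
\[
n^{-1/2}\{X_ib'+C_iX_i\wp(S)a\}
\]
up to an error of total norm at most $K_r\rho\{n^{-1}\sum_x(1+\xi_x)^{K_r}\}^{1/2}+o_P(1)$.

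Put $b''=n^{-1/2}(b^\circ-b')$ and choose $\rho$ small. By \eqref{lf}, Markov's inequality and Lemma~\ref{l3}, the following hold with probability at least $1-\epsilon-o(1)$:
\begin{equation}\label{match}
\|Xb''+\bar\mu(d^\circ)-Ry\|\le C\epsilon,\qquad|V_n-V|\le\epsilon.
\end{equation}
Here $C$ does not depend on $\epsilon$, $r$ or $\rho$.

\medskip\noindent\emph{Step 5: the Bayes risk.}
Multiply the vector in \eqref{match} by $y^T$. By \eqref{lf} and \eqref{orth}, $|\sqrt n\,a^Tb''-V|\le C\epsilon+o_P(1)$. In the linear model \eqref{lin}, the posterior of $\sqrt n\,a^T\beta^*$ is normal, with variance
\[
\sup_{(\tilde b,d)\ne0}\frac{n(a^T\tilde b)^2}{\|R^{-1/2}\{X\tilde b+\bar\mu(d)\}\|^2+\|\tilde b\|^2+\|d\|^2/\tau^2}.
\]
Evaluate the ratio at $(b'',d^\circ)$ and take $\tau$ large. The posterior variance is then at least $V-C\epsilon$, with probability at least $1-\epsilon-o(1)$.

Let $\ell$ be a bounded, continuous, even loss function that is nondecreasing on $[0,\infty)$. By Anderson's lemma, the posterior risk of any estimator is at least that of the posterior mean. Transfer this bound back by Step 3, and let $\epsilon\downarrow0$, with $\rho$ so small that $|a^T\Sigma^{-1}a-1|\le\epsilon$. For every $\eta>0$ and either class, we obtain
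\begin{equation}\label{LB}
\liminf_n\inf_{\hat\theta}\sup E\,\ell\Bigl\{\frac{\sqrt n(\hat\theta-a^T\beta^*)}{(a^T\Sigma^{-1}a)^{1/2}}\Bigr\}\ge E\,\ell(V^{1/2}\zeta),\qquad\zeta\sim N(0,1).
\end{equation}

\subsection{Completion of the proof of Theorem \ref{t3}}

Take $\ell(x)=\min(x^2,L)$ in \eqref{LB} and let $L\to\infty$. With Appendix~\ref{aU}, this proves (i) for $\kappa\notin\cM\cup\{0\}$.

For the other cases, append independent $N(0,1)$ covariates with zero coefficients. This preserves \eqref{model}, (A1), (A4) and \eqref{nbhd}, and it preserves (A2) with a larger constant. The Gaussian laws of Appendix~\ref{aL}, built in a subspace containing $a$, still satisfy (A2) with an absolute constant. The appended columns carry no information. So \eqref{LB} holds at $\kappa$ with $V=V(\kappa')$, for any $\kappa'\notin\cM$ with $0<\kappa'<\min(\kappa,H)$. Conversely, the statistician can append such columns, so the risk at $\kappa$ is at most $V(\kappa')$ for any $\kappa'\in(\kappa,H)\setminus\cM$. Continuity of $V$ now gives (i) for $\kappa\in\cM$, and the upper bound for $\kappa=0$.

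For the lower bound at $\kappa=0$, use the reference design with Gaussian errors, and let $E(Y_i\mid X_i,M_i=m)=n^{-1/2}\Theta_mX_ia$. The matrices $\Theta_m$ are arbitrary for $\cP_n(\eta)$ and are multiples of $I$ for $\cP_n^+(\eta)$. Then \eqref{model} holds with $\beta^*=n^{-1/2}E(M^{-1}\tr\Theta_M)a$. This is a Gaussian linear model of fixed dimension. Put a normal prior on the $\Theta_m$, let $n\to\infty$, and then let the prior variance grow. The posterior variance of $\sqrt n\,a^T\beta^*$ tends to $E(M^{-2}\tr R_M)$ and to $E(1/\tr R_M^{-1})$, respectively. These are $V_I$ and $V_R$ at $\kappa=0$.

For (ii), let $\kappa'\uparrow H$. Then $V_I(\kappa')\to\infty$. If $|\cM|\ge2$, then $H<EM$, so $\nu$ has a finite limit. If the $R_m$ are nested, the block inverse formula shows that $t_m$ is strictly increasing in $m$. So $E(1/t_M)-1/Et_M$ has a positive limit, and $V_R(\kappa')\to\infty$. Now apply \eqref{LB} with a loss that equals $0$ for $x^2\le L$ and $1$ for $x^2\ge L+1$. \qed

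\subsection{Proofs of Proposition \ref{p1} and Remark \ref{r2}}\label{aP}

Since $\kappa<EM$, the eigenvalues of the Wishart matrix $X^TX/n$ lie between positive constants w.o.p., also after deleting a cluster. Given the design, the mean of $a^T(\hat\beta_W-\beta^*)$ is $a^TBa$, where
\[
B=\Bigl(\sum_iX_i^TW_iX_i\Bigr)^{-1}\sum_i\alpha_{M_i}X_i^TW_iX_i.
\]

(i) The conditional variance is $O_P(1/n)$. The matrix $B$ is bounded w.o.p., and its law is invariant under orthogonal conjugation. So $a^TBa=p^{-1}\tr B+o_P(1)$. Let $T=\sum_iX_i^TX_i/M_i$, and let $q_{ij}=X_{ij}^T(T-X_{ij}X_{ij}^T/M_i)^{-1}X_{ij}$. The Sherman--Morrison formula gives
\[
\tr B=\sum_{i,j}\frac{\alpha_{M_i}q_{ij}}{M_i+q_{ij}},\qquad p=\sum_{i,j}\frac{q_{ij}}{M_i+q_{ij}}.
\]
By concentration of Gaussian quadratic forms, $q_{ij}=\tr T^{-1}+o_P(1)$ uniformly in $i,j$. The second identity forces $\tr T^{-1}\to g$, and the first then gives the limit. For monotone nonconstant $\alpha_m$, the covariance of $\alpha_M$ and $M/(M+g)$ is nonzero.

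(ii) The diagonal entries of the projection onto the column space of $\diag(W_i^{1/2})X$ are at most one. Hence $\tr B\le m_0n\hat\pi_{m_0}-p\pi_{m_0}$, and
\[
p^{-1}\sum_kE(|B_{kk}|;N\ge p)\ge\pi_{m_0}(1-m_0/\kappa)-o(1).
\]
The law of $B$ does not depend on $a$. Choose the coordinate $k$ with the largest term and apply Jensen's inequality conditionally on the design. \qed

For Remark~\ref{r2}, take $\|a\|=1$. The conditional variance of $\sqrt n\,a^T\hat\beta_G$ is $a^TS_G^{-1}a$, which is $p^{-1}\tr S_G^{-1}+o_P(1)$ by invariance. The first equation in \eqref{traces} involves only $S_G$, and for this design its proof needs only $\kappa<EM$. It gives $p^{-1}\tr S_G^{-1}\to\nu/\kappa=V_G$ in probability.

\begin{thebibliography}{99}\small

\bibitem[Bai and Silverstein(1998)]{BS} Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 26, 316--345.

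\bibitem[Benhin et al.(2005)]{BRS} Benhin, E., Rao, J. N. K. and Scott, A. J. (2005). Mean estimating equation approach to analysing cluster-correlated data with nonignorable cluster sizes. \emph{Biometrika} 92, 435--450.

\bibitem[Cai and Guo(2017)]{CG} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.

\bibitem[Chang and Kuchibhotla(2026)]{CK} Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

\bibitem[Chang et al.(2023)]{CKR} Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

\bibitem[Chiang and Lee(2008)]{CL} Chiang, C.-T. and Lee, K.-Y. (2008). Efficient estimation methods for informative cluster size data. \emph{Statist. Sinica} 18, 121--133.

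\bibitem[Derezi\'nski et al.(2020)]{DLDM} Derezi\'nski, M., Liao, Z., Dobriban, E. and Mahoney, M. W. (2020). Sparse sketches with small inversion bias. arXiv:2011.10695.

\bibitem[Hoffman et al.(2001)]{HSW} Hoffman, E. B., Sen, P. K. and Weinberg, C. R. (2001). Within-cluster resampling. \emph{Biometrika} 88, 1121--1134.

\bibitem[Kish(1965)]{Kish} Kish, L. (1965). \emph{Survey Sampling}. Wiley, New York.

\bibitem[Liang and Zeger(1986)]{LZ} Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

\bibitem[Ma et al.(2025)]{MWJ} Ma, Y., Wang, H. and Jiang, X. (2025). Penalized weighted GEEs for high-dimensional longitudinal data with informative cluster size. arXiv:2501.00839.

\bibitem[Niu et al.(2026)]{NGDL} Niu, C., Garg, S., Derezi\'nski, M. and Liao, Z. (2026). Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.

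\bibitem[Niu et al.(2025)]{NLLM} Niu, C., Liao, Z., Ling, Z. and Mahoney, M. W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

\bibitem[Pavlou et al.(2013)]{PSC} Pavlou, M., Seaman, S. R. and Copas, A. J. (2013). An examination of a method for marginal inference when the cluster size is informative. \emph{Statist. Sinica} 23, 791--808.

\bibitem[Pepe and Anderson(1994)]{PA} Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} 23, 939--951.

\bibitem[Robins et al.(2009)]{RTLV} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

\bibitem[Rudelson and Vershynin(2013)]{RV} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.

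\bibitem[Wang et al.(2012)]{WZQ} Wang, L., Zhou, J. and Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. \emph{Biometrics} 68, 353--360.

\bibitem[Williamson et al.(2003)]{WDS} Williamson, J. M., Datta, S. and Satten, G. A. (2003). Marginal analyses of clustered data when cluster size is informative. \emph{Biometrics} 59, 36--42.

\end{thebibliography}
\end{document}
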